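# Uniform Metric Labeling with Metric Assignment Costs: When the Factor 2 Can Be Beaten

Claude

*Autonomous unpublished manuscript*

We study the uniform metric labeling problem on arbitrary graphs when each assignment cost is a weighted distance raised to a fixed positive integer power, as in image restoration. We determine the classes of label spaces for which the classical approximation factor 2 can be improved by a constant. If the spaces do not contain arbitrarily deep Cantor-like sets, we give a randomized algorithm with a constant factor below 2. Otherwise, the standard linear program has integrality gap 2, and the factor 2 is optimal under the Unique Games Conjecture. In particular, under this conjecture, 2 is the exact threshold for gray-scale Potts denoising on unweighted graphs, with absolute or squared error. For general spaces with $m$ labels we obtain the factor $2-1/(\log m)^{O(1)}$. Under the same conjecture, this is tight up to the exponent.

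Additional Key Words and Phrases: Approximation algorithms, graph labeling, Potts model, integrality gaps

## 1. INTRODUCTION

An instance of the *Uniform Metric Labeling Problem (UMLP)* has a set $P$ of objects, a set $L$ of $m$ labels, weights $w(u,v)\ge0$ on unordered pairs of objects, and costs $c(u,l)\ge0$. A labeling $\phi:P\to L$ pays the *assignment cost* $\sum_u c(u,\phi(u))$. It also pays the *separation cost*, which is the total weight of the pairs that receive different labels. We seek a labeling of minimum total cost.

Bracht et al. [2005] approached this problem with the greedy star technique that Jain et al. [2003] developed for facility location, and obtained a logarithmic factor. In facility location, the triangle inequality on the assignment costs changes the best factor from logarithmic to constant. The costs in the image restoration experiment of Bracht et al. are differences of gray levels, so they also satisfy this inequality. We ask how much it helps in labeling.

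Fix an integer $q\ge1$. An instance has *metric assignment costs* if the labels form a metric space $(L,\delta)$ and
$$c(u,l)=\mu_u\,\delta(p_u,l)^q .$$
Here $\mu_u\ge0$ is a weight, and the *observed value* $p_u$ is a point of $L$ or of a larger metric space. All numbers are rational. The weights $w$ are unrestricted, and $\delta$ plays no role in the separation cost. The real line with $q=2$ gives Potts denoising, also called $\ell_0$-edge denoising [Fan and Guan 2018].

Kleinberg and Tardos [2002] obtained the factor 2 for the UMLP by linear programming, and Boykov et al. [2001] obtained it by local search. With arbitrary costs, no factor below $2-2/m$ is possible under the Unique Games Conjecture (UGC) [Manokaran et al. 2008]. In the underlying instances, each object forbids one label and is indifferent among the others. The triangle inequality excludes such costs. A proof of the UGC has recently been announced [OpenAI 2026]. We keep it as an explicit hypothesis.

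When all distances in $L$ are equal and the observed values lie in $L$, the problem is equivalent to Multiway Cut. That problem has a 1.2787-approximation [Brakensiek et al. 2026] and is hard to approximate below 1.2325 under the UGC [Chakarov and Makarychev 2026]. For gray levels, and for metric assignment costs in general, the best bounds we know of on a constant factor are 1.2325 and 2.

We show that the answer depends on one parameter of the label space. A *Cantor family of depth $t$* consists of nonempty sets $C_\sigma\subseteq L$, indexed by the binary strings of length at most $t$, such that for $|\sigma|<t$
$$C_{\sigma0}\cup C_{\sigma1}\subseteq C_\sigma,\qquad \delta(C_{\sigma0},C_{\sigma1})>t\cdot\max\{\operatorname{diam}C_{\sigma0},\operatorname{diam}C_{\sigma1}\}. \tag{1}$$
The *depth* of $L$ is the largest depth of such a family. Our results are the following.

- If a class of label spaces has bounded depth, there is a randomized algorithm with a constant factor below 2. Otherwise, the factor 2 is optimal under the UGC (Theorem 15).
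- Gray scales have unbounded depth. Under the UGC, the threshold for Potts denoising with $q\in\{1,2\}$ on arbitrary unweighted graphs is exactly 2 (Theorem 16).
- For every space with $m$ labels there is a randomized algorithm with factor $2-\Omega(1/\log^{5q+3}m)$. Under the UGC, some spaces do not admit the factor $2-O(1/\log^{1/9}m)$ (Theorems 7 and 12). Thus the triangle inequality enlarges the possible gain over 2 from $O(1/m)$ to an inverse polylogarithm.

Bounded depth includes natural cases. A label in $C_{0^t}$ sees labels of $C_1,C_{01},C_{001},\dots$ at $t$ positive distances, each more than $t$ times the next. Hence depth is bounded if the ratio of the largest to the smallest distance is bounded. It is also bounded for topic hierarchies of bounded height in which distance depends only on the lowest common ancestor.

Section 2 analyzes a rounding rule. Section 3 builds the algorithm from it and proves the polylogarithmic lower bound. Section 4 treats spaces of unbounded depth, with applications to image restoration and to the Multicut Problem. Section 5 lists what remains open.

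## 2. A ROUNDING RULE WITH EXPONENTIAL CLOCKS

Let $\Delta$ be the set of probability vectors on $L$. For $x,y\in\Delta$, write $x(A)=\sum_{l\in A}x_l$, $c_u(x)=\sum_l x_lc(u,l)$ and $\operatorname{dist}(x,y)=\frac12\|x-y\|_1$. The relaxation of Kleinberg and Tardos chooses $x^u\in\Delta$ for each object so as to
$$\text{minimize}\quad \sum_u c_u(x^u)+\sum_{\{u,v\}}w(u,v)\operatorname{dist}(x^u,x^v).$$
We denote its value by LP and the cost of an optimum labeling by OPT.

A *rule* is a random map from $\Delta$ to $L$. Let $\operatorname{sep}(x,y)$ be the probability that $x$ and $y$ have different images. Following Karger et al. [2004], for $i\ne j$ with $x_i>0$, the *density* of the rule at $(x,i,j)$ is
$$\limsup_{h\downarrow0}\ \operatorname{sep}\big(x,\,x+h(e_j-e_i)\big)/h .$$
All our rules satisfy $\operatorname{sep}=O(\operatorname{dist})$ with an absolute constant. For such a rule, a density of at most $\gamma$ everywhere implies $\operatorname{sep}\le\gamma\operatorname{dist}$. Indeed, sep obeys the triangle inequality, and $x$ is joined to $y$ by segments in the directions $e_j-e_i$ of total length $\operatorname{dist}(x,y)$.

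We use exponential clocks [Ge et al. 2011; Buchbinder et al. 2013]. Each member $i$ of a finite set of *competitors* draws an independent exponential variable $\xi_i$ of mean 1. Given nonnegative weights $W_i$ with total $Z>0$, the winner is the competitor that minimizes $\xi_i/W_i$. Competitor $i$ wins with probability $W_i/Z$.

FACT 1. *Suppose that the weights change only on a set $B$ of competitors, and that either $|B|=1$ or all weights in $B$ are multiplied by the same factor. The probability that the winner changes equals the absolute change of $W(B)/Z$.*

PROOF. The best competitors inside and outside $B$ stay the same. The events that the inside one wins, before and after the change, are nested. □

Thus, if $W(B)$ changes at speed $\alpha$, the winner changes at rate
$$\frac{|\alpha|}{Z}\Big(1-\frac{W(B)}{Z}\Big). \tag{2}$$
The *plain rule* $R_\emptyset$ uses the labels as competitors, with weights $x$. It preserves assignment costs in expectation, and by (2) its density is at most 2.

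We modify the weights before running the clocks. Transforming a point before rounding it is a known technique for Multiway Cut [Buchbinder et al. 2017]. Our transformation adds a competitor for a set of labels, and gives it weight only when $x$ has mass both inside and outside that set.

Let $0<\eta\le1/10$ and $\kappa=\eta^2/(1-2\eta)$. For $a\in[0,1]$, define
$$v(a)=\begin{cases}0 & a\le\eta,\\ \kappa\,(a-\eta)/(1-a) & \eta\le a\le1-\eta,\\ \eta & a\ge1-\eta,\end{cases}$$
$$s(a)=1+v(a)-v(1-a),\qquad r(a)=\eta\min\{a,\,1-a,\,\eta\}.$$
These functions are Lipschitz. Checking the three ranges of $a$ gives
$$|s(a)-1|\le\eta,\qquad a\,s(a)+r(a)=a+v(a),\qquad v(a)\ge\eta^2(a-\eta). \tag{3}$$

Let $\mathcal G$ be a family of disjoint sets of labels, called *groups*, each with a *representative* $z_A\in L$. The rule $R_{\mathcal G}$ has one competitor for each label and one for each group.

- A label $l$ in a group $A$ has weight $x_l\,s(x(A))$.
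- A label $l$ in no group has weight $x_l$.
- A group $A$ has weight $r(x(A))$.

If a label wins, the rule returns that label. If a group $A$ wins, it returns $z_A$.

By (3), the total weight is $Z=1+\sum_{A\in\mathcal G}v(x(A))$. The function $v$ is nondecreasing and convex on $[0,1-\eta]$, with $v(0)=0$, so it is superadditive there. Hence, if a group $A$ has mass $a\ge\eta$,
$$\sum_{A'\ne A}v(x(A'))\le v(1-a). \tag{4}$$
In particular, $1\le Z\le1+2\eta$.

The next lemma says that a group containing $i$ or $j$ costs only $O(\eta^3)$, whereas a group of constant mass containing neither saves $\Omega(\eta^2)$.

LEMMA 2. *Let $G$ be the sum of $v(x(A))$ over the groups that contain neither $i$ nor $j$. The density of $R_{\mathcal G}$ at $(x,i,j)$ is at most*
$$2-G-\tfrac12(x_i+x_j)+18\eta^3 .$$

PROOF. Suppose first that $i$ and $j$ do not lie in a common group. Let $i$ belong to a group $A$ of mass $a$. Write $s,s',r'$ for the values and the appropriate one-sided derivatives at $a$.

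We apply the change in $x_i$ in three steps. We change the weight of $i$, rescale the labels of $A$, and change the weight of the competitor $A$. By (2), these steps contribute at most $T_i/Z-x_is^2/Z^2$ to the density, where
$$T_i=s+as'\Big(1-\frac{as}{Z}\Big)+|r'| .$$
We claim that
$$T_i\le1+2v(a)+9\eta^3. \tag{5}$$
In the two outer ranges we have $s'=0$, $|r'|=\eta$ and $s=1\mp\eta$. Thus $T_i=1+2v(a)$.

In the middle range, $r'=0$ and $s'=\kappa(1-\eta)\big(a^{-2}+(1-a)^{-2}\big)$. Since $v(a)=\kappa\big(\frac{1-\eta}{1-a}-1\big)$, we have
$$a(1-a)s'=v(a)+v(1-a)+2\kappa\eta .$$
Therefore
$$T_i=1+2v(a)+2\kappa\eta+a^2s'\,\frac{Z-s}{Z}.$$
By (4), $0\le Z-s\le2v(1-a)$. We also have
$$a^2s'\le\kappa\Big(1+\frac{a^2}{(1-a)^2}\Big),\qquad v(1-a)\le\min\Big\{\eta,\ \frac{\kappa(1-a)}{a}\Big\}.$$
The last term of $T_i$ is thus at most $2\kappa(\eta+\kappa/\eta)$. Inequality (5) follows from $\kappa\le\frac54\eta^2$.

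If $i$ lies in no group, the same bounds hold with $s=T_i=1$ and with $v(a)$ replaced by 0. The change in $x_j$ is treated in the same way. By (5) and the formula for $Z$, we get $T_i+T_j\le2Z-2G+18\eta^3$. The stated bound follows because $1\le Z\le2$ and $s^2/Z^2\ge1/2$.

Finally, suppose that $i$ and $j$ lie in the same group, of mass $a$. Only their two weights change, so the density is at most $2s/Z-(x_i+x_j)s^2/Z^2$. Here $s\le1+v(a)=Z-G$, and the bound follows again. □

## 3. A NEW ALGORITHM FOR METRIC ASSIGNMENT COSTS

We take the groups from a tree. A *label tree* is a rooted tree with leaf set $L$ in which each node has a height. Leaves have height 0, and heights do not decrease toward the root. Let $\rho(l,l')$ be the height of the lowest common ancestor of $l$ and $l'$. The metrics obtained in this way are the ultrametrics.

The *order*, or Strahler number, of a leaf is 0. The order of an internal node is the largest order of a child, plus one if at least two children attain it. The order of the tree is that of its root. A node of order $k$ has at least $2^k$ leaves below it.

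For $k\ge1$, the nodes of order $k$ form maximal downward paths, called *spines*. Different spines of the same order have disjoint sets of leaves below them. Whenever a node of a spine $Q$ has a child outside $Q$, we call the set of leaves below that child a *branch* of $Q$. The branches partition the leaves below the top of $Q$. Let $z_Q$ be any leaf below the lowest node of $Q$.

To *form groups of order $k$*, color each branch of each spine of order $k$ independently and uniformly with one of three colors. The branches of a spine $Q$ that share a color are united into a group, with representative $z_Q$. Every group $A$ satisfies
$$\rho(l,z_A)\le\rho(l,l')\qquad\text{for all } l\in A,\ l'\notin A. \tag{6}$$
To see this, consider the spine node from which the branch of $l$ hangs. Both $l$ and $z_A$ lie below it. Since $l'$ is outside that branch, the lowest common ancestor of $l$ and $l'$ is this node or one of its ancestors.

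Let $D\ge1$ be an integer, let $\Lambda\ge1$, and put $\eta=1/(144D)$. A label $l$ is *bad* for a tree if $\rho(l,l')>\Lambda\delta(l,l')$ for some $l'$. Otherwise it is *good*. A randomized polynomial-time algorithm $\mathcal A_T$ is *$(D,\Lambda)$-admissible* if

- it always returns a label tree of order at most $D$ with $\rho\ge\delta$, and
- each label is bad with probability at most $\eta^3/2$.

Figure 1 describes our algorithm.

> ALGORITHM TREE-ROUND$(L,P,c,w,\mathcal A_T)$
>
> *Input:* An instance with metric assignment costs and a $(D,\Lambda)$-admissible algorithm $\mathcal A_T$.
>
> *Output:* A labeling $\phi$.
>
> 1. Compute an optimum solution $(x^u)$ of the relaxation.
> 2. Obtain a tree from $\mathcal A_T$, and let $F$ be its set of bad labels.
> 3. Choose $k\in\{1,\dots,D\}$ uniformly, and form the family $\mathcal G$ of groups of order $k$.
> 4. Choose $\theta\in[\frac14,\frac12]$ uniformly. Toss a coin that shows heads with probability $(3\Lambda)^{-q}$.
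> 5. Draw one clock for each label and each group.
> 6. For each $u\in P$, set $\phi(u)\leftarrow R_{\mathcal G}(x^u)$ if the coin shows heads and $x^u(F)<\theta$. Otherwise set $\phi(u)\leftarrow R_\emptyset(x^u)$.
> 7. Return $\phi$.

Fig. 1. Rounding algorithm for metric assignment costs.

### 3.1 Analysis of the Algorithm

LEMMA 3. *Fix a tree of order at most $D$, and choose $\mathcal G$ as in Step 3. The resulting random rule $R_{\mathcal G}$ has density at most $2-24\eta^3$.*

PROOF. Fix $(x,i,j)$. Call a spine *relevant* if $i$ or $j$ lies below its top. There are at most $2D$ relevant spines. Call a branch *free* if it contains neither $i$ nor $j$, and let $f_Q$ be the total mass of the free branches of $Q$.

Every label $l\ne i,j$ lies in a free branch of a relevant spine. Take the lowest ancestor of $l$ that has $i$ or $j$ below it. It has at least two children, so it belongs to a spine $Q$, which is relevant. Its child in the direction of $l$ has neither $i$ nor $j$ below it. If this child is outside $Q$, it defines the required branch. If it is in $Q$, all branches of $Q$ below it are free. Consequently,
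$$\sum_{Q\text{ relevant}}f_Q\ge1-x_i-x_j .$$

With probability at least $1/3$, the color of a free branch differs from the colors of the branches of its spine that contain $i$ or $j$. Each spine gives at most three groups. By (3), the quantity $G$ of Lemma 2 satisfies
$$\mathbb E[G]\ge\frac{\eta^2}{D}\sum_{Q\text{ relevant}}\Big(\frac{f_Q}{3}-3\eta\Big)\ge48\eta^3(1-x_i-x_j)-6\eta^3 .$$
Since $48\eta^3\le1/2$, Lemma 2 gives the result. □

LEMMA 4. *Fix a tree with $\rho\ge\delta$ and a family $\mathcal G$ formed from it. If $x(F)\le1/2$, then for every object $u$,*
$$\mathbb E\big[c(u,R_{\mathcal G}(x))\big]\le\big(1+9\eta(3\Lambda)^q\big)\,c_u(x).$$

PROOF. Since $Z\ge1$, the label competitors contribute at most $(1+\eta)c_u(x)$.

Let $A$ be a group of mass $a$. Consider the pairs $(l,l')$ with $l\in A$ and $l'\notin A$ in which at least one label is good. By (6), each such pair satisfies
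$$\delta(p_u,z_A)\le\delta(p_u,l)+\Lambda\delta(l,l')\le3\Lambda\max\{\delta(p_u,l),\delta(p_u,l')\}.$$
There is good mass at least $1/4$ inside $A$ or outside $A$. Hence the sum of $x_lx_{l'}$ over these pairs is at least $\min\{a,1-a\}/4\ge r(a)/(4\eta)$. It follows that
$$r(a)\,c(u,z_A)\le4\eta(3\Lambda)^q\sum_{l\in A}\sum_{l'\in L}x_lx_{l'}\big(c(u,l)+c(u,l')\big).$$
The groups are disjoint, so together they contribute at most $8\eta(3\Lambda)^qc_u(x)$. □

THEOREM 5. *If $\mathcal A_T$ is $(D,\Lambda)$-admissible, the expected cost of the labeling returned by* TREE-ROUND *is at most*
$$\Big(2-\frac{14}{(144D)^3(3\Lambda)^q}\Big)\,\mathrm{LP}.$$

PROOF. By Lemma 4 and the bias of the coin, the expected assignment cost is at most $1+9\eta\le17/16$ times the fractional one.

For the separation cost, fix $(x,i,j)$ and condition on heads. If the tree has $x(F)<1/4$, the density is at most $2-24\eta^3$ by Lemma 3. Otherwise it is at most 6, because crossing $\theta$ contributes at most 4 and both rules have density at most 2. By Markov's inequality, the second case has probability at most $2\eta^3$.

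The density given heads is therefore at most $2-24\eta^3+5\cdot2\eta^3=2-14\eta^3$. Given tails it is at most 2. Averaging over the coin proves the theorem. □

### 3.2 Algorithm $\mathcal A_T$

For arbitrary label spaces we use maximum gradient embeddings.

THEOREM 6 [Mendel and Naor 2010]. *Given a metric space $(L,\delta)$ with $m$ points, one can sample in polynomial time an ultrametric $\rho\ge\delta$ such that, for every $l\in L$,*
$$\mathbb E\Big[\max_{l'\ne l}\frac{\rho(l,l')}{\delta(l,l')}\Big]=O(\log^2m).$$

THEOREM 7. *For fixed $q$, the UMLP with metric assignment costs has a randomized polynomial-time algorithm of expected cost at most $\big(2-\Omega(1/\log^{5q+3}m)\big)\mathrm{LP}$.*

PROOF. Take $D=\lceil\log_2m\rceil$. By Markov's inequality, the algorithm of Theorem 6 is admissible for some $\Lambda=O(\eta^{-3}\log^2m)=O(\log^5m)$. Apply Theorem 5. □

For spaces of bounded depth, a deterministic tree suffices. An *$r$-component* is a connected component of the graph that joins labels at distance at most $r$.

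LEMMA 8. *Let $t\ge1$ and $K=2(8t+9)^t$. If an $r$-component has diameter at least $Kr$, where $r>0$, then it contains a Cantor family of depth $t$.*

PROOF. Put $s_j=(8t+9)^{t-j}r$. From any label of the component, a path with steps of length at most $r$ reaches distance at least $s_0$. For each $j<t$, that path contains a label whose distance from the start lies in $[s_j,2s_j]$.

Choose $l_\emptyset$ arbitrarily in the component. For $|\sigma|=j<t$, let $l_{\sigma0}=l_\sigma$, and choose $l_{\sigma1}$ in the component at a distance in $[s_j,2s_j]$ from $l_\sigma$. Let $C_\sigma$ consist of the labels $l_\tau$ such that $\sigma$ is a prefix of $\tau$.

The set $C_\sigma$ lies within distance $4s_{|\sigma|}$ of $l_\sigma$. For $|\sigma|=j$, the sets $C_{\sigma0}$ and $C_{\sigma1}$ therefore have diameters at most $8s_{j+1}$. Their distance is at least $s_j-8s_{j+1}=(8t+1)s_{j+1}$. □

LEMMA 9. *For spaces of depth less than $t$, there is a deterministic $(2t,tK^2)$-admissible algorithm, with $K$ as in Lemma 8.*

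PROOF. Let $r_0$ be half the smallest distance, and let $r_i=(tK)^ir_0$. The nodes at level $i$ are the $r_i$-components, up to the first level with a single component. For $i\ge1$, give them height $Kr_i$.

If two labels first meet at level $i$, Lemma 8 gives $r_{i-1}<\delta(l,l')<Kr_i$. Thus $\delta\le\rho\le tK^2\delta$, and no label is bad.

We show by induction on $h$ that a node of order at least $2h$ contains nonempty sets $C_\sigma$, $|\sigma|\le h$, that satisfy (1) with the factor $t$. For $h=0$, take the node itself.

For $h\ge1$, the node or one of its descendants, say at level $i$, has two children of order at least $2h-1$. Each of these has a child of order at least $2h-2$. The two grandchildren are at distance more than $r_{i-1}$. By Lemma 8, their diameters are less than $Kr_{i-2}=r_{i-1}/t$. Applying the induction hypothesis to both completes the step.

Taking $h=t$ shows that the root has order less than $2t$. □

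### 3.3 The Approximation Factor is $2-1/(\log m)^{\Theta(1)}$

We obtain hardness from integrality gaps through the following special case of a theorem of Ene et al. [2013], which extends the work of Manokaran et al. [2008]. See also Theorem 3.4 of Chekuri and Madan [2017]. The basic linear program in that theorem coincides here with our relaxation, since $\operatorname{dist}(x,y)$ is the least probability of disagreement in a coupling of $x$ and $y$.

THEOREM 10 [Ene et al. 2013]. *Fix a finite set $L$ and a finite set $\Gamma$ of nonnegative rational functions on $L$. Consider the UMLP instances in which each $c(u,\cdot)$ is a nonnegative combination of members of $\Gamma$. Suppose that one of them has $\mathrm{OPT}>\gamma\,\mathrm{LP}$, where $\gamma>1$. Under the UGC, given such an instance and a number $\tau>0$, it is NP-hard to distinguish $\mathrm{OPT}\le\tau$ from $\mathrm{OPT}\ge\gamma\tau$.*

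We may further require each $c(u,\cdot)$ to be a multiple of a single member of $\Gamma$. It suffices to move each summand to a new object, tied to $u$ with weight $\gamma\tau$. Hence a gap instance with metric assignment costs gives hardness on the same label space, with the same observed values.

Both of our constructions are assembled from copies of the clique example of Kleinberg and Tardos. Take $N+1$ labels and $N+1$ objects, each object being fractionally uniform on all but one of the labels. With unit weights, the fractional separation cost is at most $\binom{N+1}{2}/N=(N+1)/2$. A labeling that is not constant on the clique pays at least $N$.

With metric costs, a single clique can be given one label cheaply. We must therefore overlap many cliques so that few of them can be constant at the same time.

LEMMA 11. *For every $N\ge3$, there is an instance with metric assignment costs and $\log m=O(N^8\log N)$ for which $\mathrm{LP}\le(N+2)/2$ and $\mathrm{OPT}\ge N-2$.*

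PROOF. Put
$$B=2N,\qquad M=2N^2,\qquad W=2(M+1)B+1,\qquad d=8N^2W^2 .$$
Let $L=(\mathbb Z_{2W})^d$, and let $\delta$ be the largest circular distance in a coordinate.

Draw $z\in L$ uniformly. Then draw $l_0,\dots,l_N$ independently and uniformly from $z+\{0,\dots,B-1\}^d$. Let $S_a$ be the multiset obtained by omitting $l_a$. The objects are the multisets that can occur. The weight of a pair $\{S,S'\}$ is the expected number of indices $a<b$ with $\{S_a,S_b\}=\{S,S'\}$. Let $p_S$ be any member of $S$, and let $\mu_S=\Pr[S_0=S]/(2B^q)$.

Give each object its empirical distribution. This has assignment cost at most $1/2$ and separation cost at most $(N+1)/2$.

Now let $\phi$ be a labeling of cost less than $N$. By Markov's inequality,
$$\Pr\big[\delta(p_{S_0},\phi(S_0))>MB\big]\le2N/M^q\le1/N .$$
Let $Q_l$ be the ball of radius $(M+1)B$ about $l$, which is a product of arcs with $W$ points. Outside the event above, $z\in Q_{\phi(S_0)}$. Define
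$$g_l(z)=\mathbf 1[z\in Q_l]\cdot\Pr[\phi(S_0)=l\mid z].$$

The inequality of Loomis and Whitney [1949] states that a set of $(N+1)$-tuples has size at most $k^{1+1/N}$ if each of its projections onto $N$ coordinates has size at most $k$. We apply it for each $z$ and $l$, and then use Hölder's inequality with $\sum_l\mathbb E[g_l]\le1$. This gives
$$\Pr[\phi(S_0)=\dots=\phi(S_N)]\le\frac1N+\sum_l\mathbb E\big[g_l^{1+1/N}\big]\le\frac1N+\Big(\sum_l\mathbb E[g_l^2]\Big)^{1/N}. \tag{7}$$

To bound the last sum, we tensor a one-dimensional eigenvalue estimate, a device used on the torus by Alon and Klartag [2009]. For a function $g$ of $z$, let $\Psi g=\mathbb E[g(z)\mid l_1,\dots,l_N]$. We claim that every $g$ supported on $Q_l$ satisfies
$$\mathbb E[(\Psi g)^2]\le\Big(1-\frac1{8W^2}\Big)^d\,\mathbb E[g^2]\le e^{-N^2}\,\mathbb E[g^2]. \tag{8}$$
The coordinates are independent, so the restriction of $\Psi$ to such functions is a tensor product of $d$ operators. Their norms multiply. It therefore suffices to prove the first inequality in one dimension.

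In one dimension, draw a fresh $z'$ from the conditional distribution of $z$ given $l_1,\dots,l_N$. This distribution is uniform on the values consistent with the samples. We have
$$\mathbb E[(\Psi g)^2]=\mathbb E[g(z)g(z')]=\mathbb E[g^2]-\tfrac12\mathbb E\big[(g(z')-g(z))^2\big].$$
The shift $z'-z$ is independent of $z$ and has absolute value less than $B$. With probability $(1-1/B)^N\ge1/2$, no sample equals $z$, and then $z+1$ is also consistent. So the shift is nonzero with probability at least $1/4$.

Fix a nonzero shift $h$. From any point of the arc, repeated addition of $h$ leaves the arc within $W$ steps. By telescoping and the Cauchy–Schwarz inequality,
$$g(z)^2\le W\sum_y\big(g(y+h)-g(y)\big)^2 .$$
Summing over the arc gives $\sum_y(g(y+h)-g(y))^2\ge W^{-2}\sum_zg(z)^2$. This proves (8).

By (8) and the Cauchy–Schwarz inequality,
$$\mathbb E[g_l^2]=\mathbb E\big[\Psi g_l\cdot\mathbf 1[\phi(S_0)=l]\big]\le\Big(e^{-N^2}\,\mathbb E[g_l^2]\,\Pr[\phi(S_0)=l]\Big)^{1/2}.$$
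Hence $\sum_l\mathbb E[g_l^2]\le e^{-N^2}$, and the probability in (7) is at most $1/N+e^{-N}\le2/N$. The separation cost of $\phi$ is therefore at least $N(1-2/N)=N-2$. □

Given $m$, choose the largest $N$ for which this space has at most $m$ points. Then $N=\Omega(\log^{1/9}m)$, and Theorem 10 yields the following result.

THEOREM 12. *There is a constant $C$ with the following property. For every sufficiently large $m$, some space with at most $m$ labels has an instance with metric assignment costs and $\mathrm{OPT}/\mathrm{LP}>2-C/\log^{1/9}m$. Under the UGC, approximation within this factor is NP-hard on that space.*

## 4. LABEL SPACES OF UNBOUNDED DEPTH

Lemma 11 relies on high dimension, so it says nothing about gray levels. For these we use Ramsey's theorem. The next argument adapts the method by which Alon et al. [2019] proved a lower bound for the private learning of thresholds.

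LEMMA 13. *For every $N\ge2$ there is an integer $H$ with the following property. Let $h_S$ be integer random variables on a common probability space, indexed by the $N$-subsets $S$ of $\{1,\dots,H\}$. Suppose that*
$$h_S\ge\min S\qquad\text{and}\qquad\Pr[h_S\ge\max S+k]\le2^{-k}\quad\text{for all integers }k\ge0 .$$
*Then, for some $(N+1)$-subset $T$, the variables $h_{T\setminus\{a\}}$, $a\in T$, are all equal with probability at most $1/(N+1)$.*

PROOF. Put $\beta=(N+1)^{-3}$ and $M=3N+2+1/\beta$. Color each set $U=\{u_0<\dots<u_{N+1}\}$ with the least $i$ such that
$$\Pr\big[u_i\le h_{U\setminus\{u_i,u_{i+1}\}}<u_{i+1}\big]\ge\beta .$$
Use the color $*$ if there is no such $i$. By Ramsey's theorem, if $H$ is large enough, there is a set $Y=\{b_0<\dots<b_M\}$ whose $(N+2)$-subsets all have the same color.

Suppose that this color is some $i\ne*$. Let $S$ consist of the first $i$ and the last $N-i$ elements of $Y$. The remaining elements determine $M-N>1/\beta$ disjoint intervals, each containing $h_S$ with probability at least $\beta$. This is impossible.

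So the color is $*$. Thus, whenever $S\subseteq Y$ and $b<b'$ are elements of $Y$ with $S\cap[b,b']=\emptyset$,
$$\Pr[b\le h_S<b']<\beta. \tag{9}$$

Let $T=\{b_{3j+1}:0\le j\le N\}$. Put $S_j=T\setminus\{b_{3j+1}\}$ and $I_j=[b_{3j},b_{3j+2})$. Consider the integers that are at least $\min S_j$ and lie outside $\bigcup_{i\ne j}I_i$. They are covered by $N$ intervals of the form (9) and by $[b_M,\infty)$. This last interval has probability at most $2^{-1/\beta}\le\beta$.

By a union bound, except with probability $(N+1)^2\beta=1/(N+1)$, we have $h_{S_j}\in\bigcup_{i\ne j}I_i$ for every $j$. The intervals $I_i$ are disjoint, so no single value satisfies all these conditions. □

LEMMA 14. *For every $N\ge2$ there are integers $H$ and $n_0$ with the following property. Let $L_\sigma\subseteq L$, $|\sigma|\le H$, be sets such that $L_{\sigma0}$ and $L_{\sigma1}$ are disjoint subsets of $L_\sigma$, and let $l_\sigma\in L_\sigma$. There is a weighted graph on $n_0$ objects, each with a string $\sigma(u)$ of length at most $H$, such that:*

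(a) *every labeling with $\phi(u)\in L_{\sigma(u)}$ for all $u$ has separation cost at least $N-1$;*

(b) *there is a fractional solution of separation cost at most $(N+1)/2$ in which $x^u$ uses only labels $l_\tau$ such that $\sigma(u)$ is a prefix of $\tau$.*

PROOF. Take $H$ from Lemma 13, and write $y|k$ for the prefix of length $k$ of a string $y$. The objects are the pairs $u=(S,\tau)$, where $S$ is an $N$-subset of $\{1,\dots,H\}$ and $\tau\in\{0,1\}^{\max S}$. Put $\sigma(u)=\tau|\min S$.

For $y\in\{0,1\}^H$, let $u(S,y)=(S,\,y|\max S)$. For an $(N+1)$-subset $T$, the *clique* $(T,y)$ consists of the objects $u(T\setminus\{a\},y)$, $a\in T$.

Call a labeling as in (a) *faithful*. Draw $\phi$ from any distribution on faithful labelings, and draw $y$ uniformly and independently. Let $h_S$ be the largest $k$ such that $\phi(u(S,y))\in L_{y|k}$. Faithfulness gives $h_S\ge\min S$.

Once $\phi$ and $y|\max S$ are fixed, the label of $u(S,y)$ is fixed. It lies in at most one set $L_\sigma$ of each length. Hence $\Pr[h_S\ge\max S+k]\le2^{-k}$.

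Equal labels give equal values of $h_S$. By Lemma 13, there is a set $T$ for which $\phi$ is nonconstant on $(T,y)$ with probability at least $N/(N+1)$.

By the minimax theorem, there is therefore a rational distribution $\pi$ on the sets $T$ that works against every faithful $\phi$. That is, $\phi$ is nonconstant on $(T,y)$ with probability at least $N/(N+1)$ when $T$ is drawn from $\pi$. For each clique $(T,y)$, add $\pi(T)2^{-H}$ to the weight of each of its pairs. A faithful labeling pays at least $N^2/(N+1)\ge N-1$.

For (b), give $u=(S,\tau)$ the distribution of $l_{\tau|a}$, where $a$ is uniform in $S$. Two objects of a clique are then at distance at most $1/N$. □

THEOREM 15. *Fix $q$ and a class $\mathcal M$ of finite metric spaces. Consider the UMLP with metric assignment costs and label space in $\mathcal M$.*

(a) *If the depth is bounded on $\mathcal M$, there are a constant $\gamma<2$ and a randomized polynomial-time algorithm of expected cost at most $\gamma\,\mathrm{LP}$.*

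(b) *Otherwise, for every $\varepsilon\in(0,1)$, some space in $\mathcal M$ has an instance with $\mathrm{OPT}>(2-\varepsilon)\mathrm{LP}$. Under the UGC, approximation within $2-\varepsilon$ is NP-hard on that fixed space.*

PROOF. Part (a) follows from Lemma 9 and Theorem 5.

For (b), fix $N$ and take $H$ and $n_0$ from Lemma 14. Choose a space with a Cantor family of depth $t\ge\max\{H+1,4Nn_0\}$. For $|\sigma|\le H$, let $r_\sigma=\operatorname{diam}C_\sigma$, which is positive by (1). Choose $l_\sigma\in C_\sigma$, and put
$$L_\sigma=\{l\in L:\delta(l,C_\sigma)\le t\,r_\sigma/2\}.$$
By (1), these sets satisfy the hypothesis of Lemma 14. Give the objects of that lemma the observed values and weights
$$p_u=l_{\sigma(u)},\qquad\mu_u=\frac1{2n_0\,r_{\sigma(u)}^{\,q}} .$$

The fractional solution keeps each $x^u$ inside $C_{\sigma(u)}$, so its assignment cost is at most $1/2$. Thus $\mathrm{LP}\le(N+2)/2$.

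An object labeled outside $L_{\sigma(u)}$ pays more than $(t/2)^q/(2n_0)\ge N$. If there is no such object, the separation cost is at least $N-1$. Hence
$$\frac{\mathrm{OPT}}{\mathrm{LP}}\ge2-\frac6{N+2}.$$
Take $N$ large and apply Theorem 10. □

### 4.1 Image Restoration

In *Potts denoising* we are given a simple graph $(P,E)$, gray levels $p_u\in\{0,\dots,m-1\}$ and a number $\lambda>0$. We minimize
$$\sum_{u\in P}|p_u-\phi(u)|^q+\lambda\,\big|\{uv\in E:\phi(u)\ne\phi(v)\}\big| .$$
Neither vertices nor edges have individual weights.

The plain rule gives the factor 2 when $\phi$ takes values in $\{0,\dots,m-1\}$. For $q\in\{1,2\}$, a standard argument gives the same factor for real values. Each class of an optimum labeling can be moved to an observed value, at most doubling its assignment cost: take a median if $q=1$ and a random member if $q=2$. It then suffices to solve the relaxation on the observed values, with separation weights doubled, and apply the plain rule.

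THEOREM 16. *Assume the UGC. For every $q$ and $\varepsilon\in(0,1)$, there is an $m$ for which Potts denoising on arbitrary graphs is NP-hard to approximate within $2-\varepsilon$. This holds whether $\phi$ takes values in $\{0,\dots,m-1\}$ or in $\mathbb R$.*

PROOF. Choose a small rational $\zeta>0$, and an integer $J\ge3$ with $(1+\frac1{J-1})^q\le1+\zeta$. By Lemma 8, the multiples of $J^2$ contain Cantor families of every depth. The observed values in the proof of Theorem 15 belong to the Cantor family. So, for a suitable $L=\{0,\dots,m-1\}$, it is hard to distinguish $\mathrm{OPT}\le\tau$ from $\mathrm{OPT}\ge(2-\zeta)\tau$ on weighted instances whose observed values are multiples of $J^2$.

We first make the weights small integers. Suppose that the objective has $k$ terms. Each is a weight times an integer in $[0,m^q]$, so capping all weights at $2\tau$ preserves both cases. Rounding the weights up to multiples of $\zeta\tau/(km^q)$ adds at most $\zeta\tau$ to any cost. After rescaling, the weights are polynomially bounded integers and $\tau\ge1/\zeta$.

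Next, real values reduce the optimum by a factor of at most $1+\zeta$. Clipping to $[0,m-1]$ increases no cost. Move each value that lies within $J$ of a multiple of $J^2$ in $L$ to that multiple, and round every other value to the nearest integer. Equal values stay equal. Every distance to an observed value grows by a factor of at most $1+1/(J-1)$.

Finally, we remove the weights. Replace each pair of weight $w$ by $w$ paths of length two through new vertices. Give all $n_1$ vertices now present the gray level 0, and set $\lambda=n_1m^q$. Attach to each original object $u$ exactly $\lambda\mu_u$ new leaves, with the gray level that $u$ had in the weighted instance.

Extending an optimum labeling gives a solution of value at most $\lambda(\mathrm{OPT}+1)$. Conversely, take any $\phi$ with values in $[0,m-1]$. Since $\lambda\ge m^q$, each leaf of $u$, together with its edge, costs at least $|p_u-\phi(u)|^q$. The value of $\phi$ is therefore at least $\lambda\,\mathrm{OPT}/(1+\zeta)$.

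The two cases differ by a factor of at least $(2-\zeta)/\big((1+\zeta)(1+2\zeta)\big)$. This exceeds $2-\varepsilon$ for small $\zeta$. □

### 4.2 The Multicut Problem

In the undirected *Multicut Problem*, we delete edges of minimum total weight so as to disconnect given pairs of terminals. These pairs form the *demand graph*. Chekuri and Madan [2017] obtained the factor 2 when this graph has no induced matching of a fixed size. Their factor is already optimal for size two.

COROLLARY 17. *Under the UGC, for every $\varepsilon\in(0,1)$, Multicut is NP-hard to approximate within $2-\varepsilon$ when the demand graph has no induced matching with two edges.*

PROOF. Let $L=\{0,1\}^H$, and let $L_\sigma$ be the set of strings with prefix $\sigma$. In Lemma 14, charge $N$ for labeling $u$ outside $L_{\sigma(u)}$. The gap is at least $2(N-1)/(N+1)$. Apply Theorem 10 to the functions $\mathbf 1[l\notin L_\sigma]$, with $N$ large.

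In a hard instance, replace each assignment term by an edge of the same weight to a new terminal, marked with the set $L_\sigma$. Demand the separation of any two terminals whose sets are disjoint. Pairwise intersecting sets $L_\sigma$ form a chain and share a label. Hence the minimum multicut equals OPT.

If a set $L_\sigma$ meets two disjoint sets of the family, it contains both. Two disjoint sets cannot both do so. Thus the demand graph has no induced matching with two edges. □

## 5. CONCLUDING REMARKS

Under the UGC, and unless NP has randomized polynomial-time algorithms, metric assignment costs admit a constant factor below 2 exactly when the label spaces have bounded depth. For the worst spaces with $m$ labels, the gain over 2 is an inverse polylogarithm. Our constants are small, and we make no claim of practical improvement.

Three questions remain open.

1. We have not determined the exponent of the logarithm in Theorems 7 and 12.
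2. For the gray scale $\{0,\dots,m-1\}$, we have not determined how fast the factor tends to 2. The Ramsey bound of Erdős and Rado [1952] makes $H$ a tower of height $O(N)$. Our construction thus gives a gap of $2-O(1/\log^*m)$, which is far from the bound of Theorem 7.
3. We do not know a classification like Theorem 15 for families of assignment costs that do not come from a metric.

Our lower bounds use unrestricted graphs and do not apply to pixel grids.
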